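\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}

\newcommand{\bmc}{\hat{\beta}_{mc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A short proof of the limit law for joint associations estimated with a reference sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Frostig and Heller on the asymptotic distribution of joint regression coefficients computed from marginal associations and a reference panel. Such estimates are routine in genetic fine-mapping, where the original design matrix is rarely shared. The proof treats the panel as a second study whose outcome has no noise, so that one lemma handles both samples. The lemma follows from the ordinary central limit theorem after completing a square. No derivative is taken, no moment of an inverse matrix is computed, and no result on sample correlation matrices is assumed. The limiting covariance comes out in a $p\times p$ form, which can be estimated from a panel of size $n_r$ in $O(n_rp^2)$ operations rather than $O(n_rp^4)$.
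\end{abstract}

\section{Introduction}

Suppose that a study of $n_o$ individuals follows the linear model
\begin{equation}\label{eq:model}
y_o=X_o\beta+\epsilon,
\end{equation}
where the $p$ columns of $X_o$ are standardized and the errors have mean zero and variance $\sigma^2$. Least squares requires $X_o'y_o$ and $X_o'X_o$, but genomewide association studies usually release only the first. \citet{yang} replace the missing correlation matrix by that of a reference panel $X_r$, consisting of $n_r$ other individuals from the same population.

The replacement adds variability, and ignoring it produces false discoveries \citep{benner,deng}. \citet[Theorem 3.1]{fh} quantified the addition by finding the asymptotic distribution of the estimator. Their proof, the only one we know of, starts from the limit law of the sample correlation matrix \citep{browne,nw}. It transfers this law to the inverse matrix by the delta method, and then expands the variance of the estimator and bounds the cross terms.

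Related two-sample estimators have been analyzed through their estimating equations, which split into one term for each sample. This is the usual approach to two-sample instrumental variables \citep{angrist,zhao}. \citet{kundu} use it to combine reduced regression models with a reference sample, and \citet[\S 3.1]{li} use it for a debiased Lasso based on marginal statistics, with Gaussian covariates that are not standardized within the sample. We borrow this splitting.

What remains is the effect of standardizing each sample by its own means and standard deviations. Its first-order form is also known. For unit-variance, centered variables $u,v$ with correlation $\rho$, the influence function of Pearson's coefficient is $uv-\rho(u^2+v^2)/2$; see \citet{devlin}, and \citet{pinelis} for a treatment by the delta method.

Our goal is a proof of the theorem of Frostig and Heller that needs none of these results as input. We give the panel the artificial outcome $X_r\beta$, which makes the two terms of the estimating equation two instances of the same statistic. We then show that this statistic is an i.i.d.\ average up to a negligible error, using the identity $2ab=a^2+b^2-(a-b)^2$. The contribution is this shorter route; the theorem, the splitting and the influence function belong to the works above.

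In \S\ref{sect:setup} we fix the notation and the model. In \S\ref{sect:main} we state the theorem and estimate its covariance, and in \S\ref{sect:discussion} we compare the proofs. The complete proof is in \S\ref{sect:proof} of the supplementary material (SM), which follows the references.

\section{Set-up and goal}\label{sect:setup}

The dimension $p$ and the vector $\beta$ are fixed. The covariate vectors $x^{(1)},\ldots,x^{(n_o+n_r)}$ are independent copies of $x=(x_1,\ldots,x_p)'$. The first $n_o$ belong to the original study and the rest to the panel. Standardized data do not change when a coordinate of $x$ is shifted or multiplied by a positive constant. We may therefore assume that $\E(x)=0$ and that $\V(x)=R$ is the correlation matrix.

A bar denotes an average over one sample, of size $n$. The standardized matrix of that sample and its correlation matrix are given by
\[
X_{ij}=\frac{x^{(i)}_j-\bar x_j}{s_j},\qquad
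s_j^2=\overline{x_j^2}-\bar x_j^{\,2},\qquad
\hat R=\frac{X'X}{n}.
\]
Subscripts $o$ and $r$ specify the sample.

In Eq.~\eqref{eq:model}, the pairs $(x^{(i)},\epsilon_i)$, $i\le n_o$, are i.i.d.\ and independent of the panel, with
\begin{equation}\label{eq:noise}
\E(\epsilon_i\mid x^{(i)})=0,\qquad \E(\epsilon_i^2\mid x^{(i)})=\sigma^2\in[0,\infty).
\end{equation}
The marginal associations and the estimator of the joint associations are
\begin{equation}\label{eq:bmc}
\hat\beta^m_o=n_o^{-1}X_o'y_o,\qquad \bmc=\hat R_r^{-1}\hat\beta^m_o .
\end{equation}
A column with $s_j=0$ is set to zero, and so is $\bmc$ if $\hat R_r$ is singular. The proof shows that the probabilities of these events tend to zero, and all identities are understood to hold outside them.

\citet{fh} express the limit through the $p^2\times p^2$ matrix of \citet{nw}. For unit-variance covariates it is
\begin{equation}\label{eq:VR}
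\boldsymbol V_R=P\,\V\bigl(\vc(xx')\bigr)P',\qquad P=I-M_s(I\otimes R)M_d .
\end{equation}
Here $\vc$ stacks columns, $\otimes$ is the Kronecker product, $M_s\vc(A)=\frac12\vc(A+A')$ and $M_d\vc(A)=\vc(d(A))$, where $d(A)$ is the diagonal part of $A$. We use Eq.~\eqref{eq:VR} only as a definition, in order to recover their formula.

Our goal is to find the limit law of $\bmc$ in terms of the $p\times p$ matrices
\begin{equation}\label{eq:H}
H_{jk}(x)=x_jx_k-\tfrac12R_{jk}\,(x_j^2+x_k^2),\qquad \Omega=\V\bigl(H(x)\beta\bigr).
\end{equation}
The entries of $H(x)$ have mean zero, and they have finite variance when $x$ has finite fourth moments.

\section{Inferring the joint effects}\label{sect:main}

\begin{theorem}[\citealp{fh}]\label{thm}
In the setting of \S\ref{sect:setup}, let $R$ be nonsingular and $\E(x_j^4)<\infty$ for every $j$. If $n_o,n_r\to\infty$ and $n_r/n_o\to c\in[0,\infty)$, then
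\begin{equation}\label{eq:thm}
\sqrt{n_r}\,(\bmc-\beta)\dto N_p\bigl(0,\;c\sigma^2R^{-1}+(1+c)R^{-1}\Omega R^{-1}\bigr),
\end{equation}
and
\begin{equation}\label{eq:same}
R^{-1}\Omega R^{-1}=(\beta'\otimes R^{-1})\,\boldsymbol V_R\,(\beta\otimes R^{-1}).
\end{equation}
\end{theorem}

The proof, in SM \S\ref{sect:proof}, accounts for each term. The marginal associations of a study of size $n$ have asymptotic covariance $(\sigma^2R+\Omega)/n$, where $\sigma^2R$ comes from the noise and $\Omega$ from sampling the covariates. On the scale $\sqrt{n_r}$ the original study thus contributes $c(\sigma^2R+\Omega)$. The panel, which has no noise, contributes $\Omega$.

\begin{remark}
\citet{fh} write $\epsilon\sim(0,\sigma^2I)$ and take least squares to be asymptotically normal given the design. The i.i.d.\ model of \S\ref{sect:setup} is the usual way of making this precise. The theorem also holds if that conditional normality is simply assumed, as we show in SM \S\ref{sect:errors}. Two moments alone would not suffice. Indeed, multiply i.i.d.\ normal errors by one common independent factor, equal to $0$ or $\sqrt2$ with equal probabilities. For $\beta=0$ we then have $\bmc=0$ with probability at least $1/2$, which contradicts Eq.~\eqref{eq:thm} when $c\sigma^2>0$.
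\end{remark}

\begin{remark}
As in the original proof \citep[SM, Eq.~(5)]{fh}, the outcome in Eq.~\eqref{eq:bmc} is the one that satisfies Eq.~\eqref{eq:model}. Centering it has no effect, since the columns of $X_o$ sum to zero. Scaling it to unit population variance gives the special case $\sigma^2=1-\beta'R\beta$. Dividing it by its sample standard deviation would give a different statistic, which for $p=1$ is Pearson's coefficient.
\end{remark}

\subsection{Estimating the covariance}

Let $z^{(1)},\ldots,z^{(n_r)}$ be the rows of $X_r$, and define $\hat H$ by Eq.~\eqref{eq:H} with $\hat R_r$ in place of $R$. The plug-in estimator of $\Omega$ is
\[
\hat\Omega=\frac1{n_r}\sum_{i=1}^{n_r}\hat h_i\hat h_i',\qquad \hat h_i=\hat H(z^{(i)})\,\bmc .
\]
Each entry of $\hat\Omega$ is a fixed polynomial in $\bmc$, $\hat R_r$, the $1/s_j$ and the panel's sample moments of $x$ of order at most four. By Theorem \ref{thm} and the law of large numbers, these arguments converge in probability to their population values. At those values the polynomial equals the corresponding entry of $\Omega$, so $\hat\Omega$ is consistent.

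Each summand costs $O(p^2)$ operations, for a total of $O(n_rp^2)$. Estimating $\boldsymbol V_R$ costs $O(n_rp^4)$, which \citet{fh} identify as the computational bottleneck of their method.

\section{Discussion}\label{sect:discussion}

Three parts of the original argument are no longer needed. First, $\hat R_r^{-1}$ is factored out, so only its consistency matters. This removes the limit law of the inverse matrix and all the moment expansions. It also avoids a technical problem: for discrete covariates such as genotypes, $\hat R_r^{-1}$ fails to exist with positive probability at every sample size. Second, the limit law of the sample correlation matrix, with the Jacobian calculation behind it, is replaced by the exact identity \eqref{eq:square}. Third, the dependent quantities $\hat R_o\beta$ and $X_o'\epsilon$ enter one i.i.d.\ average, so their joint normality needs no separate argument.

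The first saving is the one offered by the two-sample literature. A proof that used it and then quoted \citet{nw} would still need the other two parts. The argument here covers $c=0$, $\sigma=0$ and singular limiting covariances without separate cases. Like the theorem, it concerns fixed $p$ and a panel drawn from the study population.

\begin{thebibliography}{99}

\bibitem[Angrist and Krueger(1992)]{angrist}
Angrist, J.~D. and A.~B. Krueger (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. \emph{Journal of the American Statistical Association} 87, 328--336.

\bibitem[Benner et~al.(2017)]{benner}
Benner, C., et al. (2017). Prospects of fine-mapping trait-associated genomic regions by using summary statistics from genome-wide association studies. \emph{American Journal of Human Genetics} 101, 539--551.

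\bibitem[Browne and Shapiro(1986)]{browne}
Browne, M.~W. and A.~Shapiro (1986). The asymptotic covariance matrix of sample correlation coefficients under general conditions. \emph{Linear Algebra and its Applications} 82, 169--176.

\bibitem[Deng and Pan(2018)]{deng}
Deng, Y. and W.~Pan (2018). Improved use of small reference panels for conditional and joint analysis with GWAS summary statistics. \emph{Genetics} 209, 401--408.

\bibitem[Devlin et~al.(1975)]{devlin}
Devlin, S.~J., R.~Gnanadesikan, and J.~R. Kettenring (1975). Robust estimation and outlier detection with correlation coefficients. \emph{Biometrika} 62, 531--545.

\bibitem[Frostig and Heller(2022)]{fh}
Frostig, T. and R.~Heller (2022). Inferring on joint associations from marginal associations and a reference sample. arXiv:2212.01809.

\bibitem[Kundu et~al.(2019)]{kundu}
Kundu, P., R.~Tang, and N.~Chatterjee (2019). Generalized meta-analysis for multiple regression models across studies with disparate covariate information. \emph{Biometrika} 106, 567--585. arXiv:1708.03818.

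\bibitem[Li et~al.(2022)]{li}
Li, S., T.~T. Cai, and H.~Li (2022). Estimation and inference with proxy data and its genetic applications. arXiv:2201.03727.

\bibitem[Neudecker and Wesselman(1990)]{nw}
Neudecker, H. and A.~M. Wesselman (1990). The asymptotic variance matrix of the sample correlation matrix. \emph{Linear Algebra and its Applications} 127, 589--599.

\bibitem[Pinelis and Molzon(2016)]{pinelis}
Pinelis, I. and R.~Molzon (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. \emph{Electronic Journal of Statistics} 10, 1001--1063. arXiv:0906.0177.

\bibitem[Yang et~al.(2012)]{yang}
Yang, J., et al. (2012). Conditional and joint multiple-SNP analysis of GWAS summary statistics identifies additional variants influencing complex traits. \emph{Nature Genetics} 44, 369--375.

\bibitem[Zhao et~al.(2019)]{zhao}
Zhao, Q., J.~Wang, W.~Spiller, J.~Bowden, and D.~S. Small (2019). Two-sample instrumental variable analyses using heterogeneous samples. \emph{Statistical Science} 34, 317--333. arXiv:1709.00081.

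\end{thebibliography}

\newpage
\section*{Supplementary material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Theorem \ref{thm}}\label{sect:proof}

We need one fact about a single study, proved in \S\ref{sect:lemma}.

\begin{lemma}\label{lem}
Let $\E(x_j^4)<\infty$ for every $j$, and let $y=X\beta+\epsilon$ be formed from $n$ i.i.d.\ pairs $(x^{(i)},\epsilon_i)$ satisfying Eq.~\eqref{eq:noise}. As $n\to\infty$, we have $\hat R\pto R$ and
\[
T=\sqrt n\,\bigl(n^{-1}X'y-R\beta\bigr)\dto N_p(0,\;\sigma^2R+\Omega).
\]
\end{lemma}

Give the panel the noise-free outcome $y_r=X_r\beta$, so that $n_r^{-1}X_r'y_r=\hat R_r\beta$. Let $T_o$ and $T_r$ be the statistic $T$ in the two samples. Then
\[
\sqrt{n_r}\,(\bmc-\beta)
=\hat R_r^{-1}\sqrt{n_r}\,\bigl(\hat\beta_o^m-\hat R_r\beta\bigr)
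=\hat R_r^{-1}\Bigl(\sqrt{n_r/n_o}\;T_o-T_r\Bigr).
\]
The vectors $T_o$ and $T_r$ are independent. By Lemma \ref{lem}, applied to the panel with $\sigma=0$, the last bracket converges in distribution to $N_p\bigl(0,\,c(\sigma^2R+\Omega)+\Omega\bigr)$. Since $\hat R_r\pto R$ and $R$ is nonsingular, $\hat R_r$ is invertible with probability tending to one and $\hat R_r^{-1}\pto R^{-1}$. Slutsky's theorem gives Eq.~\eqref{eq:thm}.

Eq.~\eqref{eq:same} is a change of notation. By the rule $\vc(ABC)=(C'\otimes A)\vc(B)$,
\[
P\vc(xx')=\vc\bigl(xx'-\tfrac12R\,d(xx')-\tfrac12d(xx')R\bigr)=\vc H(x),
\]
so $\boldsymbol V_R=\V(\vc H(x))$. By the same rule, $(\beta'\otimes R^{-1})\vc H(x)=R^{-1}H(x)\beta$. Taking variances of both sides completes the proof. \qed

\subsection{Proof of Lemma \ref{lem}}\label{sect:lemma}

Write $(x,e)$ for a generic pair $(x^{(i)},\epsilon_i)$. Each of
\[
\bar x_j,\qquad \bar e,\qquad \overline{x_je},\qquad \overline{x_j^2}-1,\qquad \overline{H_{jk}(x)}
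\]
is an average of i.i.d.\ centered variables of finite variance, and so is $O_P(n^{-1/2})$. Hence also $|s_j-1|\le|s_j^2-1|=O_P(n^{-1/2})$.

Using $2s_js_k=s_j^2+s_k^2-(s_j-s_k)^2$, we obtain the exact identity
\begin{align}
s_js_k(\hat R_{jk}-R_{jk})
&=\overline{x_jx_k}-\bar x_j\bar x_k-\tfrac12R_{jk}(s_j^2+s_k^2)+\tfrac12R_{jk}(s_j-s_k)^2\notag\\
&=\overline{H_{jk}(x)}-H_{jk}(\bar x)+\tfrac12R_{jk}(s_j-s_k)^2 .\label{eq:square}
\end{align}
For the noise, the definition of $X$ gives
\begin{equation}\label{eq:noiseid}
s_j\,(n^{-1}X'\epsilon)_j=\overline{x_je}-\bar x_j\bar e .
\end{equation}
On the right of Eqs.~\eqref{eq:square} and \eqref{eq:noiseid}, the first term is $O_P(n^{-1/2})$. The other terms are quadratic in quantities of that order, so they are $O_P(n^{-1})$. The factors $s_js_k$ and $s_j$ on the left are $1+O_P(n^{-1/2})$. Dividing by them gives
\[
\hat R-R=\overline{H(x)}+O_P(n^{-1}),\qquad n^{-1}X'\epsilon=\overline{xe}+O_P(n^{-1}).
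\]
Thus $\hat R\pto R$. Since $n^{-1}X'y=\hat R\beta+n^{-1}X'\epsilon$, we also have
\[
T=\frac1{\sqrt n}\sum_{i=1}^n\bigl(H(x^{(i)})\beta+x^{(i)}\epsilon_i\bigr)+O_P(n^{-1/2}).
\]
The summands are i.i.d.\ and centered. By Eq.~\eqref{eq:noise}, $xe$ has covariance $\sigma^2R$ and is uncorrelated with $H(x)\beta$. Each summand therefore has covariance $\sigma^2R+\Omega$, and the central limit theorem gives the result. \qed

\section{Other assumptions on the errors}\label{sect:errors}

This section is not needed for Theorem \ref{thm} as stated. Keep the study independent of the panel, but drop the i.i.d.\ assumption on the errors. Assume instead that least squares is asymptotically normal given the design, in the sense that $W=n^{-1/2}X'\epsilon$ satisfies
\[
\E\bigl(\exp(\mathrm i t'W)\mid X\bigr)\pto\varphi(t)=\exp(-\sigma^2t'Rt/2)\qquad\text{for every }t\in\mathbb R^p .
\]
We have $T=U+W$, where $U=\sqrt n(\hat R-R)\beta$ is a function of $X$. The noise-free case of Lemma \ref{lem} gives $U\dto N_p(0,\Omega)$. By conditioning on $X$ and bounded convergence,
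\[
\bigl|\E\exp(\mathrm i t'T)-\varphi(t)\,\E\exp(\mathrm i t'U)\bigr|
\le\E\bigl|\E\bigl(\exp(\mathrm i t'W)\mid X\bigr)-\varphi(t)\bigr|\to0 .
\]
Hence $T\dto N_p(0,\sigma^2R+\Omega)$, and the proof in \S\ref{sect:proof} applies unchanged.

\end{document}
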